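# Strain concentration in small optical cavities: sector designs can outperform all laminates by a power

Claude

*Autonomous unpublished manuscript*

**Abstract** In the model of Adam, Hintermüller and Surowiec for a clamped planar device made of prestressed isotropic materials, we ask how large the mean dilatation of a germanium cavity of area $\pi r^2$ can be as $r\to0$. We assume that one material is the softest and one the stiffest in both moduli, that these two have different prestresses, and that germanium lies strictly between them. Let $K^2$ be the ratio of their planar Young's moduli, and let $b\in(0,1)$ be the share of shear in the difference of their compliances. For $b\ge1/2$, laminates of arbitrary rank reach exactly the order $r^{1/K-1}$. In planar conductivity no geometry exceeds the corresponding order. We show that a round cavity near the centre of eight alternating sectors reaches the order $r^{s_*-1}$, where $s_*$ solves an explicit equation. If $b\ge9/10$, then $s_*<1/K$ at every contrast. In particular, Astala's integrability exponent does not extend to isotropic planar elasticity. For round cavities we also prove an upper bound at every contrast. If the compliances are collinear and $b\ge2/3$, the sector exponent is optimal for round cavities to first order in $K-1$, and at weak contrast the threshold for beating laminates is $b=\pi/4$.

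**Keywords** Germanium · Topology optimization · Elasticity · Laminates · Meyers exponent · Burkholder function

## 1 Introduction

Germanium (Ge) emits light efficiently only under high tensile strain, and this strain is needed only in a small optical cavity; see Suess et al. (2013). Adam et al. (2018) therefore maximize the integral of $\operatorname{tr}e(u)$ over a given cavity by arranging several prestressed materials around it. Their computed design gains about 15% over an empirical one. Their Lemma 2 bounds the displacement in $W^{1,q}$, uniformly over all designs, for some unspecified $q>2$. The mean strain in a cavity of radius $r$ is thus $O(r^{-2/q})$. We ask which powers of $r$ a design can actually produce, and whether stacks of layers already produce the best one.

For the scalar equation $\operatorname{div}(a\nabla u)=0$ in the plane, with $K^{-1}\le a\le K$, the answer is known. Gradients lie locally in weak $L^{p}$ with $p=2K/(K-1)$ (Astala 1994; Leonetti and Nesi 1997). Their mean over any interior set of area $\pi r^2$ is therefore $O(r^{1/K-1})$. Laminates attain this exponent (Milton 1986; Faraco 2003; Astala et al. 2008). A disc does strictly worse, because the optimal Hölder exponent of Piccinini and Spagnolo (1972) is $\frac4\pi\arctan\frac1K>\frac1K$.

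We show that this ranking can be reversed in elasticity. Under assumptions (H1) and (H2) below, and with $K$ and $b$ as in (2), we prove the following.

- Laminates give at most the order $r^{1/K-1}$, and they attain it if $b\ge1/2$ (Theorem 1).
- A design of bounded perimeter gives at least the order $r^{s_*-1}$ in a prescribed disc (Theorem 2). If $b\ge9/10$, this beats all laminates by a power of $r$ for every $K>1$ (Corollary 1).
- In a disc, every design gives $O(r^{s-1})$ for all $s<2K-\sqrt{4K^2-3}$ (Theorem 3).
- If the compliances are collinear and $b\ge2/3$, the optimal growth exponent for a disc is $\frac{4b}\pi(K-1)+O((K-1)^2)$ (Theorem 4).

We do not determine the optimal exponent for a disc at a fixed contrast.

Laminates are known to miss some effective tensors; see Milton (2002, Sect. 31.9) and the recent results collected by Bogdan (2026). Those results separate two bounded sets of tensors and do not concern growth exponents. We know of no earlier example in which laminates of isotropic elastic materials miss the exponent of field concentration. The closest analytic phenomenon is that powers of the Beurling transform can have larger $L^p$ norms than martingale transforms (Dragičević et al. 2006).

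Several of our tools are borrowed. Burkholder's function is used as a rank-one concave function, as in Iwaniec (2002) and, for Korn's inequality, Cassese (2026). The staircase in Sect. 3 is that of Faraco (2003). Singular solutions in composite wedges are classical (Dempsey and Sinclair 1979), and Sect. 5.1 follows the weighted method of Koshelev (1995).

Section 2 sets up the model, and Sect. 3 treats laminates. The sector designs are built in Sect. 4. Section 5 contains the upper bounds for arbitrary designs, and Sect. 6 returns to the materials of the microbridge.

## 2 Model

### 2.1 Forward problem

Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz domain containing $0$, and write $B_r=B_r(0)$. We split a symmetric matrix $E\in\mathrm{Sym}$ into $E^h=\frac12(\operatorname{tr}E)I$ and $E^d=E-E^h$. Material $i\in\{1,\dots,N\}$ obeys
$$\sigma=\mathbb C_ie-f_iI,\qquad \mathbb C_iE=2\kappa_iE^h+2\mu_iE^d, \tag{1}$$
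where $\kappa_i=\lambda_i+\mu_i$. In Adam et al. (2018), $f_{\rm Ge}=2\kappa_{\rm Ge}\epsilon_0$, $f_{\rm SiN}=-\sigma_0$, and the other $f_i$ vanish. The following assumptions hold throughout.

**(H1)** Two of the materials, labelled $-$ and $+$, satisfy $0<\kappa_-\le\kappa_i\le\kappa_+$ and $0<\mu_-\le\mu_i\le\mu_+$ for all $i$. All these inequalities are strict for $i=\rm Ge$.

**(H2)** $f_+\ne f_-$.

The planar Young's modulus of material $i$ is $4/w_i$, where $w_i=1/\kappa_i+1/\mu_i$. We set
$$K=\sqrt{\frac{w_-}{w_+}},\qquad b=\frac{1/\mu_--1/\mu_+}{w_--w_+}\in(0,1),\qquad k=\frac{K-1}{K+1},\qquad p=1+\frac1k=\frac{2K}{K-1}. \tag{2}$$
If all materials have the same plane-strain Poisson ratio $\nu$, then $\mathbb C_+=K^2\mathbb C_-$ and $b=1/(2-2\nu)$.

A *design* assigns a material measurably to each point of $\Omega$. Its *state* is the unique $u\in H_0^1(\Omega,\mathbb R^2)$ for which the stress (1), with $e=e(u)$, is divergence free. We often use the *energy estimate*: if a trial displacement solves the equation up to $\operatorname{div}g$, then its strain is within $C\|g\|_{L^2}$ of the true strain in $L^2$. Constants $c,C>0$ may depend on $\Omega$ and the materials, but not on the design or the size of the cavity.

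### 2.2 Laminates

A *laminate* is a finite binary tree. Each node $v$ has a weight $|v|>0$, which for an interior node is the sum of the weights of its children. The root has weight one. Each leaf carries a material. Each interior node carries a unit normal $n$ and a unit tangent $t\perp n$.

A field is a $\mathrm{Sym}$-valued function on the leaves, extended to all nodes by weighted averaging. We write $\langle\cdot\rangle$ for the weighted sum over the leaves and $[\cdot]$ for the difference between the two children of a node. The state of the laminate is the pair $(e,\sigma)$ that satisfies (1) on the leaves, $e=0$ at the root, and
$$t\cdot[e]t=0,\qquad[\sigma]\in\mathbb R\,t\otimes t\qquad\text{at each interior node}. \tag{3}$$
This is the usual description of layers within layers on widely separated scales (Milton 2002, Chap. 9). The root condition expresses the clamping.

The two subspaces of $\mathrm{Sym}$ in (3) are orthogonal complements. Hence the state exists and is unique. Moreover, the energy estimate holds in the norm $\langle|\cdot|^2\rangle^{1/2}$, uniformly in the tree, with $g$ the residual in (1). If the prestresses are omitted and the root strain is prescribed arbitrarily, the map from root strain to root stress is the *effective tensor*. It lies between $\mathbb C_-$ and $\mathbb C_+$.

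### 2.3 Optimization problems

We normalize the objective $-J_3^0$ of Adam et al. (2018) by the area of the cavity and omit the perimeter term. The only constraint is that the cavity consists of germanium:
$$\mathcal M(r)=\sup\Big\{\frac1{|B_r|}\int_{B_r}\operatorname{tr}e(u)\,dx\ :\ \text{designs equal to Ge on }B_r\Big\}.$$
Likewise, $\mathcal L(\theta)$ is the supremum of $\theta^{-1}\langle1_D\operatorname{tr}e\rangle$ over all laminates and all sets $D$ of Ge leaves of total weight $\theta$. The two cavities have equal area when $\theta=\theta_r:=|B_r|/|\Omega|$. Note that a laminate may disperse its cavity.

### 2.4 Two changes of variables

The first is the uniform field argument of Levin (1967). Put
$$\epsilon_*=\frac{f_+-f_-}{2(\kappa_+-\kappa_-)}\ne0,\qquad\tilde e=e-\epsilon_*I,\qquad\tilde\sigma=\sigma-(2\kappa_+\epsilon_*-f_+)I .$$
The *shifted* fields satisfy $\tilde\sigma=\mathbb C_\pm\tilde e$ in the materials $\pm$. In Ge a constant prestress remains.

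The second is the compliance shift of Cherkaev et al. (1992). Choose the unit of stress so that $w_\pm=2K^{\mp1}$. Let $\mathbb AE=(1-b)E^h+bE^d$, and recall that $\operatorname{cof}E=E^h-E^d$. By (2), the number $c_0=\frac12(bw_\pm-1/\mu_\pm)$ is the same for both signs, and
$$\mathbb C_\pm^{-1}=K^{\mp1}\mathbb A+c_0\operatorname{cof}. \tag{4}$$
Define
$$\xi=\mathbb A^{-1/2}(e-c_0\operatorname{cof}\sigma),\qquad\eta=\mathbb A^{1/2}\sigma,\qquad X=\xi+\eta,\qquad Y=\xi-\eta .$$
By (H1), the symmetric tensor $\mathbb M_i=\mathbb A^{-1/2}(\mathbb C_i^{-1}-c_0\operatorname{cof})\mathbb A^{-1/2}$ has its spectrum in $[1/K,K]$, and in the open interval for Ge. With $\mathbb N_i=(\mathbb M_i-1)(\mathbb M_i+1)^{-1}$, the law (1) becomes
$$Y=\mathbb N_iX+g_i,\qquad\|\mathbb N_i\|\le k,\qquad\|\mathbb N_{\rm Ge}\|<k, \tag{5}$$
where the $g_i$ are constant matrices. Also $|e|\le C(|X|+|Y|)$.

## 3 The exact order for laminates

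### 3.1 An integrability bound

We use the following result of Burkholder (1988). For $q\ge2$ and $X,Y$ in a Hilbert space, the function
$$U_q(X,Y)=\big(|X|-(q-1)|Y|\big)\big(|X|+|Y|\big)^{q-1}$$
is concave along every line whose direction $(X',Y')$ satisfies $|X'|\le|Y'|$.

**Lemma 1** *The state of every laminate satisfies $\langle1_{\rm Ge}|e|^p\rangle\le C$.*

*Proof* By (3), $[\xi]:[\eta]=[e]:[\sigma]-2c_0\det[\sigma]=0$. Thus $|[X]|=|[Y]|$ at each interior node. The root values are bounded by the energy estimate, so Jensen's inequality along the tree gives $\langle U_q(X,Y)\rangle\le C_q$.

Let $Z=|X|+|Y|$. First take $q=\max\{2,p-1\}$. Then $(q-1)k<1$, and (5) gives $U_q\ge cZ^q-CZ^{q-1}$ on the leaves. Hence $\langle Z^q\rangle\le C$, and so $\langle Z^{p-1}\rangle\le C$.

Next take $q=p$. Since $(p-1)k=1$, (5) gives $U_p\ge c1_{\rm Ge}Z^p-CZ^{p-1}$. The claim follows. □

### 3.2 Turning any strain into tension

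A large strain need not have positive trace. The next lemma corrects the sign at the cost of a constant factor.

For positive definite tensors $\mathbb C,\mathbb C'$, let $T_n(\mathbb C,\mathbb C')E$ be the unique $E'$ with $t\cdot(E'-E)t=0$ and $(\mathbb C'E'-\mathbb CE)n=0$. The inverse of this map is $T_n(\mathbb C',\mathbb C)$. A *chain from $i$* is a product
$$T_{n_l}(\mathbb C_{i_{l-1}},\mathbb C_{i_l})\cdots T_{n_1}(\mathbb C_{i_0},\mathbb C_{i_1}),\qquad i_0=i,\quad i_0,\dots,i_{l-1}\in\{+,-\},\quad i_l={\rm Ge}.$$

**Lemma 2** *There are finitely many chains and a constant $c>0$ such that, for every $i\in\{+,-\}$ and $E\in\mathrm{Sym}$, one of these chains $T$ starts from $i$ and satisfies $\operatorname{tr}TE\ge c|E|$.*

*Proof* Let $\mathcal K_i$ be the set of stresses $\mathbb C_iE$ such that $\operatorname{tr}TE\le0$ for all chains $T$ from $i$. By compactness of the unit sphere, it suffices to show that $\mathcal K_\pm=\{0\}$.

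Each $\mathcal K_i$ is a closed convex cone that is invariant under rotations. It is not all of $\mathrm{Sym}$, because chains are invertible. If it is not $\{0\}$, it is therefore of one of three types:

(a) a line or half-line spanned by $\pm I$;

(b) the trace-free plane, or a half-space bounded by it;

(c) a circular cone, bounded by half of the null cone of an indefinite form $\det\sigma-a(\operatorname{tr}\sigma)^2$.

By (4), the step $T_n(\mathbb C_+,\mathbb C_-)$ acts on stresses by
$$\sigma'_{nn}=\sigma_{nn},\qquad\sigma'_{nt}=\sigma_{nt},\qquad\sigma'_{tt}=\rho\sigma_{tt}+\beta\sigma_{nn},$$
where $\rho=K^{-2}$ and $\beta=(1-\rho)(2b-1)$. This step and its inverse can both be prefixed to chains. Hence it maps $\mathcal K_+$ onto $\mathcal K_-$, and the two cones have the same type.

Since $|\beta|<1-\rho$, the step preserves neither $\mathbb RI$ nor the trace-free plane. This excludes (a) and (b).

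In case (c) the two quadratic forms are proportional, and the coefficient of $\sigma_{nt}^2$ shows that the factor is one. With $\ell=\operatorname{tr}\sigma'-\operatorname{tr}\sigma$, we obtain
$$\sigma_{nn}\ell=\det\sigma'-\det\sigma=a_-(\operatorname{tr}\sigma')^2-a_+(\operatorname{tr}\sigma)^2 .$$
There is a stress with $\ell=0$ and nonzero trace, so $a_+=a_-$. Dividing by $\ell$ gives $\sigma_{nn}=a_+(\operatorname{tr}\sigma+\operatorname{tr}\sigma')$ identically. The coefficient of $\sigma_{tt}$ forces $a_+=0$, which is a contradiction. □

**Lemma 3** *In a laminate of the materials $\pm$, let a leaf $v$ of material $i$ have shifted strain $E$. Split $v$, with normal $n$, into a leaf of material $i$ and a copy of a laminate $L$ of weight $\varepsilon|v|$, where $\varepsilon\le1/2$. Assume that $L$ consists of the materials $\pm$ or is a single Ge leaf, and let $\mathbb C'$ be its effective tensor. Then the new shifted strain at the root of $L$ differs from $T_n(\mathbb C_i,\mathbb C')E$ by at most $C\sqrt\varepsilon|E|$, plus $C$ in the case of Ge.*

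*Proof* Let $E'=T_n(\mathbb C_i,\mathbb C')E$. As trial fields in $L$, take its prestress-free state with root strain $E'$. On the other child take the strain $(E-\varepsilon E')/(1-\varepsilon)$ and the stress $(\mathbb C_iE-\varepsilon\mathbb C'E')/(1-\varepsilon)$. Keep the old fields elsewhere.

The averages at $v$ are unchanged, and (3) holds. The residual has norm at most $C\varepsilon|E||v|^{1/2}$, plus $C(\varepsilon|v|)^{1/2}$ in the case of Ge. Apply the energy estimate and divide by $(\varepsilon|v|)^{1/2}$. □

### 3.3 Attainment

**Theorem 1** *Under (H1) and (H2), $\mathcal L(\theta)\le C\theta^{-1/p}$. If $b\ge1/2$, then also $\mathcal L(\theta)\ge c\theta^{-1/p}$ for small $\theta$, so that $\mathcal L(\theta_r)$ is of exact order $r^{1/K-1}$.*

*Proof* The upper bound follows from Lemma 1 and Hölder's inequality.

For the lower bound we first omit the prestresses. Let $Q=\operatorname{diag}(1,0)$, and let $(x,y)\in\mathbb R^2$ stand for the fields
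$$\sigma=yQ,\qquad e=x\,\mathbb AQ+c_0y\operatorname{cof}Q .$$
By (4), material $\pm$ corresponds to $x=K^{\mp1}y$. A jump in $y$ alone satisfies (3) with $t=(1,0)$. A jump in $x$ alone satisfies (3) for some $t$, because $\mathbb AQ=\operatorname{diag}(\frac12,\frac12-b)$ and $b\ge1/2$.

Fix an integer $j_0>p/2$. For $j=j_0,\dots,J-1$, make the following two splittings.

1. Split $(j,j)$ into the leaf $(j/K,j)$ and the node $(j+1,j)$. The node has relative weight $j/(j+p/2)$.
2. Split $(j+1,j)$ into the leaf $(j+1,(j+1)/K)$ and the node $(j+1,j+1)$. The node has relative weight $1-p/(2j+2)$.

Finally split $(J,J)$ into the leaves $(J/K,J)$ and $(KJ,J)$. In the resulting laminate $L_J$, the leaf $(J/K,J)$ has weight at least $cJ^{-p}$. The linear map $A_J$ from the root strain to the strain of this leaf satisfies $\|A_J\|\ge cJ$.

Now restore the prestresses. Layer $+$ and $-$ in equal proportions with normal $n$. The shifted strain in the soft leaf is
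$$E_n=-\epsilon_*(I+c_1n\otimes n),\qquad c_1=\frac{2(\kappa_+-\kappa_-)}{\kappa_++\mu_++\kappa_-+\mu_-}>0 .$$
These matrices span $\mathrm{Sym}$ as $n$ varies. Let $\mathbb C^J$ be the effective tensor of $L_J$, and fix a normal $n'$. The map $T=T_{n'}(\mathbb C_-,\mathbb C^J)$ and its inverse are bounded uniformly in $J$. Hence some $n$ satisfies $|A_JTE_n|\ge c\|A_J\|$.

Insert $L_J$ into the soft leaf by Lemma 3, with $\varepsilon$ small and independent of $J$. This produces a leaf of weight at least $cJ^{-p}$ whose shifted strain $E$ satisfies $|E|\ge cJ$. Choose a chain for $E$ from Lemma 2, and realize its steps by Lemma 3, again with a small fixed $\varepsilon$. We obtain a Ge leaf of weight at least $cJ^{-p}$ on which
$$\operatorname{tr}e\ge(c-C\sqrt\varepsilon)|E|-C\ge c'J-C .$$
Take $J$ of order $\theta^{-1/p}$ such that this leaf has weight at least $\theta$. Splitting it into two Ge leaves, if necessary, gives the weight $\theta$ exactly. □

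## 4 Sector designs

### 4.1 A homogeneous solution

The *star* has material $+$ in the sectors $|\vartheta-j\pi/4|<\pi/8$ with $j$ even, and material $-$ in those with $j$ odd. With $h=\sqrt2\sin(\pi s/4)$, define
$$G(s)=\Big(h+\frac b2(K^2-1)(h+s)\Big)\Big(h-\frac b2(1-K^{-2})(h-s)\Big). \tag{6}$$
Both factors are positive combinations of $h$ and $s$, so $G$ increases strictly on $[0,1]$. Since $G(0)=0$ and $G(1)>1$, there is exactly one $s_*\in(0,1)$ with $G(s_*)=1$. At $s=K=1$ we have $\partial_sG=\pi/2$ and $\partial_KG=2b$. Therefore
$$1-s_*=\frac{4b}\pi(K-1)+O((K-1)^2)\qquad\text{as }K\to1. \tag{7}$$

**Lemma 4** *The prestress-free star has an equilibrium displacement in $H^1_{\rm loc}(\mathbb R^2,\mathbb R^2)$ whose strain is nonzero and homogeneous of degree $s_*-1$.*

*Proof* We use the complex potentials $\varphi,\psi$ of Muskhelishvili (1953). With $\mathcal F=\varphi+\zeta\overline{\varphi'}+\bar\psi$, the displacement is $w\varphi-\mathcal F/(2\mu)$. Continuity of $\mathcal F$ across an interface gives continuity of the traction.

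In sector $j$, let $\zeta$ be the complex coordinate that is positive on the bisector. Take $\varphi=A_j\zeta^s$ and $\psi=B_j\zeta^s$, where $A_0=A$ and $B_0$ are real, $A_1=iA'$ and $B_1$ are imaginary, and $(A_{j+2},B_{j+2})=-(A_j,B_j)$. At $\zeta=e^{i\vartheta}$, the polar components of $\mathcal F$ are
$$\Phi_j(\vartheta)=A_je^{i(s-1)\vartheta}+s\bar A_je^{-i(s-1)\vartheta}+\bar B_je^{-i(s+1)\vartheta}.$$
We have $\Phi_j(-\vartheta)=(-1)^j\overline{\Phi_j(\vartheta)}$, and likewise for the displacement. It therefore suffices to match sectors $0$ and $1$.

Put $\beta=\pi/8$ and $d=\frac b2(w_--w_+)$. The matching conditions are $\Phi_0(\beta)=\Phi_1(-\beta)=\Phi$, where
$$d\,\Phi=iw_-A'e^{-i(s-1)\beta}-w_+Ae^{i(s-1)\beta}.$$
They can be solved for a real $B_0$ and an imaginary $B_1$ precisely when
$$\operatorname{Im}\big(e^{i(s+1)\beta}\Phi\big)=A\,\frac{h+s}{\sqrt2},\qquad\operatorname{Re}\big(e^{-i(s+1)\beta}\Phi\big)=A'\,\frac{h-s}{\sqrt2}.$$
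Substituting $\Phi$ gives
$$w_-A'=\big(w_+h+d(h+s)\big)A,\qquad w_+A=\big(w_-h-d(h-s)\big)A'.$$
This system has a nonzero solution if and only if $G(s)=1$. The resulting stress is nonzero, since its trace is $4\operatorname{Re}\varphi'$. □

This solution has zero mean dilatation on centred discs, and a fully symmetric device would not excite it. We now couple it to the prestress and to the cavity.

### 4.2 Elliptical inclusions

We use the following form of Eshelby's theorem (Eshelby 1957; Mura 1987). Let $\omega\subset B_1$ be an ellipse centred at $0$. Give it the tensor $\mathbb C_j$, and give its complement in $\mathbb R^2$ the tensor $\mathbb C_i$. For each $E$ there is an equilibrium displacement $Ex+v$ such that $|x||v|+|x|^2|\nabla v|\le C|E|$ for $|x|\ge2$. Its strain in $\omega$ is a constant $T_\omega E$. As $\omega$ flattens with its minor axis along $n$, the linear map $T_\omega$ tends to $T_n(\mathbb C_i,\mathbb C_j)$.

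**Lemma 5** *Let a design equal $i\in\{+,-\}$ on $B_R(y)\subset\Omega$, and let $|\tilde e-E|\le\varepsilon|E|$ there, with $\varepsilon\le1/4$. Fill $y+\varepsilon R\omega$ with material $j\in\{+,-,{\rm Ge}\}$. Then the new shifted strain differs from $T_\omega E$ by at most $C\varepsilon|E|$, plus $C$ in the case of Ge. This holds in the quadratic mean over the ellipse and uniformly on $B_{c\varepsilon R}(y)$. The constants depend on $\omega$.*

*Proof* Let $\rho=\varepsilon R$ and $v_\rho(x)=\rho v((x-y)/\rho)$. Let $\chi$ be a cutoff in $B_R(y)$ that equals one on $B_{R/2}(y)$. Use $u+\chi v_\rho$ as a trial displacement. Its residual is the divergence of
$$1_{y+\rho\omega}(\mathbb C_j-\mathbb C_i)(\tilde e-E)-\mathbb C_i\,e\big((1-\chi)v_\rho\big),$$
with an additional bounded term on the ellipse in the case of Ge. The $L^2$ norms of these three terms are at most $C\rho\varepsilon|E|$, $C\rho^2|E|/R$ and $C\rho$. The energy estimate gives the first claim. Interior estimates for the Lamé system in the ellipse give the second. □

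Fix $a>0$ with $\bar B_a\subset\Omega$. Let $H\subset L^2(B_a,\mathrm{Sym})$ be the closed subspace of strains of $H^1$ equilibria of the prestress-free star in $B_a$. The *plain design* is the star in $B_a$ and material $+$ elsewhere. A *basic design* is the plain design with at most one ellipse of material $-$ added, compactly contained in $\Omega\setminus\bar B_a$.

**Lemma 6** *If $a$ is small enough, the shifted strains of the basic designs, restricted to $B_a$, span a dense subspace of $H$.*

*Proof* We have $T_n(\mathbb C_+,\mathbb C_-)I=I+c\,n\otimes n$ with $c>0$. Hence there are three ellipses $\omega_l$ such that the matrices $T_{\omega_l}I$ form a basis of $\mathrm{Sym}$. Fix a ball $B'\Subset\Omega\setminus\{0\}$. As $a\to0$, the state $u$ of the plain design tends to zero in $H^1$, so $\tilde e\to-\epsilon_*I$ uniformly on $B'$. Choose $a$ so small that the matrices $T_{\omega_l}\tilde e(y)$ form a basis for every $y\in B'$.

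Let $g\in H$ be orthogonal to all the strains in the statement, and let $\mathbb C$ be the tensor field of the plain design. Define the adjoint state $z\in H_0^1(\Omega,\mathbb R^2)$ by
$$\int_\Omega\mathbb Ce(z):e(v)\,dx=\int_{B_a}g:e(v)\,dx\qquad\text{for all }v\in H_0^1(\Omega,\mathbb R^2). \tag{8}$$
If $u'$ is the state of the basic design with the ellipse $y+\rho\omega_l$, then
$$0=\int_{B_a}g:e(u'-u)\,dx=\int_{y+\rho\omega_l}(\mathbb C_+-\mathbb C_-)\tilde e':e(z)\,dx .$$
Divide by $\rho^2$ and let $\rho\to0$. By Lemma 5,
$$(\mathbb C_+-\mathbb C_-)T_{\omega_l}\tilde e(y):e(z)(y)=0\qquad\text{for }l=1,2,3.$$
Thus $e(z)=0$ on $B'$. By analyticity, $e(z)=0$ on the connected set $\Omega\setminus\bar B_a$, and the boundary condition gives $z=0$ there. So $z\in H_0^1(B_a,\mathbb R^2)$.

Write $g=e(v)$ with $v$ an equilibrium in $B_a$, and extend $v$ to an element of $H_0^1(\Omega,\mathbb R^2)$. The left side of (8) then vanishes, so $g=0$. □

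### 4.3 The lower bound

**Theorem 2** *Assume (H1) and (H2). For every small $r$ there is a design, equal to Ge on $B_r$, such that*
$$\operatorname{tr}e(u)\ge c\,r^{s_*-1}\qquad\text{everywhere in }B_r .$$
*It consists of a star-filled disc and a bounded number of ellipses in a matrix of material $+$. In particular, its perimeter is bounded independently of $r$, and $\mathcal M(r)\ge cr^{s_*-1}$.*

*Proof* *Step 1: amplification.* Define $\mathcal T:H\to H$ by $(\mathcal Tg)(x)=g(x/2)$. This operator is compact by the inequalities of Korn and Caccioppoli and Rellich's theorem. By Lemma 4, its spectral radius $\varrho$ is at least $2^{1-s_*}$. The Riesz projection $\Pi$ for the eigenvalues of modulus $\varrho$ has finite rank, and $\|\mathcal T^j(1-\Pi)\|=o(\varrho^j)$. By the Jordan form, $N_j=\|\mathcal T^j\|$ is of exact order $j^m\varrho^j$ for some integer $m\ge0$. Hence
$$N_j\ge2^{j(1-s_*)},\qquad N_{j-1}\le CN_j .$$
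By Lemma 6, there are finitely many basic designs whose shifted strains $g_l\in H$ have projections $\Pi g_l$ spanning $\Pi H$. Consequently, for each large $j$, some $l=l(j)$ satisfies $\|\mathcal T^jg_l\|\ge cN_j$.

*Step 2: centring.* The fields $q_j=\mathcal T^jg_l/N_j$ lie in the image under $\mathcal T$ of a bounded set. Their squares are therefore equi-integrable, while $\|q_j\|\ge c$. It follows that there are $d>0$, independent of $j$, and points $y_j$ such that $B_d(y_j)$ lies in a single sector of $B_a$ and $|q_j(y_j)|\ge c$.

Translate the basic design by $-2^{-j}y_j$, keeping material $+$ near $\partial\Omega$. States converge in $H^1$ when designs converge almost everywhere. Hence the new shifted strain in the translated disc, viewed as an element $g$ of $H$, satisfies $\|g-g_l\|\to0$ as $j\to\infty$. Near the origin,
$$\tilde e(x)=(\mathcal T^jg)(y_j+2^jx),\qquad\text{and}\qquad\|\mathcal T^jg/N_j-q_j\|\le\|g-g_l\|.$$
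Let $E=\tilde e(0)$. For large $j$, interior estimates give $|E|\ge cN_j$, and $|\nabla\tilde e|\le C2^jN_j$ on $B_{d2^{-j-1}}$. For each small $\varepsilon$ we thus have $|\tilde e-E|\le\varepsilon|E|$ on the ball $B_{c\varepsilon2^{-j}}$, which contains a single material.

*Step 3: tension.* In the chains of Lemma 2, replace each step by $T_\omega$ for a fixed flat ellipse $\omega$. If the ellipses are flat enough, all steps remain invertible and the conclusion of that lemma persists. Choose a chain for $E$ and realize it by nested ellipses centred at $0$, applying Lemma 5 at each step. Each step multiplies the tolerance $\varepsilon$ by a constant.

For a small fixed $\varepsilon$, the result is a ball of radius $c2^{-j}$ that is filled with Ge and on which
$$\operatorname{tr}e(u)\ge(c-C\varepsilon)|E|-C\ge c'2^{j(1-s_*)} .$$
Take the largest $j$ for which this ball contains $B_r$. □

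**Corollary 1** *Assume (H1), (H2) and $b\ge9/10$. Then $s_*<1/K$, and*
$$\frac{\mathcal M(r)}{\mathcal L(\theta_r)}\ge c\,r^{-(1/K-s_*)}\to\infty\qquad\text{as }r\to0 .$$
*Moreover, consider the phase-field model with $\mathbb C(\boldsymbol\varphi)=\sum_i\varphi_i\mathbb C_i$ and any continuous interpolation of the prestresses. If its states are bounded in $W^{1,q}$ uniformly over the $H^1$ Gibbs simplex, then*
$$q\le\frac2{1-s_*}<\frac{2K}{K-1}.$$

*Proof* The inequality $s_*<1/K$ is Lemma 7 in the Appendix. The first claim then follows from Theorems 1 and 2.

Every design is an almost everywhere limit of smooth phase fields, obtained by mollification. A uniform $W^{1,q}$ bound therefore passes to designs and gives $\mathcal M(r)\le Cr^{-2/q}$. Now apply Theorem 2. □

For example, let $\mathbb C_0$ be isotropic with Poisson ratio $\nu\in[4/9,1/2)$, and let $K>1$ be arbitrary. By Lemmas 4 and 7, there is a scalar coefficient $a$ with values $K^{\pm1}$ for which $\operatorname{div}(a\,\mathbb C_0e(u))=0$ has an $H^1_{\rm loc}$ solution whose strain is not in $L^q_{\rm loc}$ for some $q<2K/(K-1)$.

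## 5 Upper bounds for arbitrary designs

Fix $a>0$ with $B_{2a}\subset\Omega$. For any design, $\sigma=\operatorname{cof}\nabla^2\phi$ in $B_{2a}$, with an Airy function $\phi$ that is bounded in $H^2$. Multiply $u$ and $\phi$ by a cutoff in $B_{2a}$ that equals one on $B_a$. Form $\xi,\eta,X,Y$ on $\mathbb R^2$ from these truncated potentials.

Let $P$ be the orthogonal projection in $L^2(\mathbb R^2,\mathrm{Sym})$ onto the closure of the fields $\mathbb A^{1/2}\operatorname{cof}\nabla^2\phi'$, $\phi'\in H^2(\mathbb R^2)$. Then $P\eta=\eta$. Also $P\xi=0$, because $\xi=\mathbb A^{-1/2}e(u-c_0\nabla\phi)$. Together with (5), this gives
$$X=(1-2P)Y,\qquad Y=\mathbb N(x)X+g,\qquad\|\mathbb N(x)\|\le k, \tag{9}$$
where we set $\mathbb N=0$ and $g=Y$ outside $B_a$. The field $g$ is bounded in $L^2(\mathbb R^2)$ and in $L^\infty(B_a)$, uniformly in the design.

### 5.1 Arbitrary contrast

**Theorem 3** *Assume (H1), and let $s_0=2K-\sqrt{4K^2-3}$. For $0<s<s_0$, every design satisfies*
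$$\int_{B_a}|e(u)|^2|x|^{-2s}\,dx\le C_s .$$
*In particular, $\mathcal M(r)\le C_sr^{s-1}$.*

*Proof* We estimate $1-2P$ on $L^2_s=L^2(|x|^{-2s}dx)$. Let $S$ be the Beurling transform, so that $S\bar\partial=\partial$. The operators $S^{\pm1}$ are unitary on $L^2$, and they are bounded on $L^2_s$ because $s<1$.

In suitable unitary coordinates on the complexification of $\mathrm{Sym}$, the field $\mathbb A^{1/2}\operatorname{cof}\nabla^2\phi$ is a constant multiple of $W\partial\bar\partial\phi$, where
$$W=\Big(\sqrt{1-b},\ \sqrt{b/2}\,S,\ \sqrt{b/2}\,S^{-1}\Big)^{\!\top}.$$
Since $W$ is an isometry in $L^2$, we have $P=WW^*$.

The Mellin transform and Fourier series expand $L^2_s$ isometrically in the modes $e_m=|x|^{\lambda-1}e^{im\vartheta}$, with $\operatorname{Re}\lambda=s$ and $m\in\mathbb Z$. In this expansion, $S\bar\partial=\partial$ reads
$$Se_{n+1}=\beta_ne_{n-1},\qquad\beta_n=\frac{\lambda+n}{\lambda-n}.$$
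On the triple of modes $(e_m,e_{m-2},e_{m+2})$, the operator $P$ is therefore the idempotent matrix $vv'^{\top}$, where
$$v=\Big(\sqrt{1-b},\sqrt{\tfrac b2}\,\beta_{m-1},\sqrt{\tfrac b2}\,\beta_{m+1}^{-1}\Big),\qquad v'=\Big(\sqrt{1-b},\sqrt{\tfrac b2}\,\beta_{m-1}^{-1},\sqrt{\tfrac b2}\,\beta_{m+1}\Big).$$
With $l_n=\log|\beta_n|$, multiplying out gives
$$|v|^2|v'|^2-1=b^2\sinh^2(l_{m-1}+l_{m+1})+2b(1-b)\big(\sinh^2l_{m-1}+\sinh^2l_{m+1}\big). \tag{10}$$
Here $l_{-n}=-l_n$, and $0\le l_n\le\log\frac{n+s}{n-s}$ for $n\ge1$. Put
$$\Lambda=\log\frac{(1+s)(3+s)}{(1-s)(3-s)} .$$
For $m=0$, the right side of (10) equals $4b(1-b)\sinh^2l_1\le\sinh^2\Lambda$. For $m\ne0$, we have $l_{m-1}l_{m+1}\ge0$ and $|l_{m-1}+l_{m+1}|\le\Lambda$, so it is at most $(2b-b^2)\sinh^2\Lambda$.

Thus each block of $P$ has norm at most $\cosh\Lambda$. A rank-one idempotent $P'$ satisfies $\|1-2P'\|=\|P'\|+(\|P'\|^2-1)^{1/2}$. Hence $\|1-2P\|_{L^2_s}\le e^\Lambda$.

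For $s\in(0,1)$, the inequality $ke^\Lambda<1$ is equivalent to $s<s_0$. The Neumann series for $Y=\mathbb N(1-2P)Y+g$ then converges in both $L^2$ and $L^2_s$. This bounds $X$ and $Y$ in $L^2_s$. The bound on $\mathcal M(r)$ follows from the Cauchy–Schwarz inequality. □

### 5.2 Weak contrast

We call the compliances *collinear* if the points $(1/\kappa_i,1/\mu_i)$ lie on one line. This holds, for example, for materials with a common Poisson ratio. By (4), $\mathbb N(x)$ is then a scalar.

**Theorem 4** *There is an absolute constant $C_0$ with the following property. If (H1) and (H2) hold, the compliances are collinear and $b\ge2/3$, then for small $r$*
$$c\,r^{-(1-s_*)}\le\mathcal M(r)\le C\,r^{-\gamma},\qquad\gamma=\frac{4b}\pi(K-1)+C_0(K-1)^2 .$$
*The two exponents differ by $O((K-1)^2)$ as $K\to1$. For fixed $b$ and $K$ sufficiently close to $1$, the ratio $\mathcal M(r)/\mathcal L(\theta_r)$ tends to $\infty$ if $b>\pi/4$, and to $0$ if $2/3\le b<\pi/4$.*

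*Proof* In view of Theorems 1 and 2 and (7), only the upper bound needs proof. We write $C_1$ for absolute constants.

*Step 1: the kernel.* At a frequency with polar angle $\vartheta$, the symbol of $P$ is $\tau\otimes\tau$. Here $\tau=\sqrt2\,\mathbb A^{1/2}(t\otimes t)$, and $t$ is a unit vector normal to the frequency. For a unit matrix $V$ with $v_0=|V^h|$ and $v_1=|V^d|$, we have
$$\tau:V=\pm\sqrt{1-b}\,v_0+\sqrt b\,v_1\cos\psi,\qquad\psi=2\vartheta+\text{const}.$$
Away from the origin, the multiplier $e^{im\vartheta}$ has the kernel $i^{|m|}|m|e^{im\vartheta}/(2\pi|x|^2)$. So $1-2P$ has an even kernel $\mathbb K(\vartheta)/|x|^2$ there, and
$$|V:\mathbb KV|=\frac2\pi|A\cos\psi+B\cos2\psi|,\qquad|A|=2\sqrt{b(1-b)}\,v_0v_1,\quad B=bv_1^2 .$$
Lemma 8 in the Appendix and $b\ge2/3$ give
$$\int_0^{2\pi}|V:\mathbb KV|\,d\vartheta\le\frac8\pi\big(bv_1^2+2(1-b)v_0^2\big)\le\frac{8b}\pi. \tag{11}$$

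*Step 2: the field is nearly constant on each scale.* Let $r_j=2^{-j}a$, and define
$$V_j=\int_{|x|>r_j}\frac{\mathbb KY}{|x|^2}\,dx,\qquad M_j=\max_{0\le i\le j}|V_i| .$$
Let $y_j$ and $d_j$ be the quadratic means of $|Y|$ and $|X-V_j|$ over $B_{r_j}$. For $j\ge1$, split $Y$ at $|x|=2r_j$. Estimate the inner part by the $L^2$ isometry of $1-2P$ and the outer part by the smoothness of the kernel. Together with $|V_j-V_{j-1}|\le C_1y_{j-1}$, this yields
$$d_j\le C_1\sum_{i=0}^j2^{i-j}y_i+C .$$
The same bound is trivial for $j=0$. By (9), $y_j\le k(|V_j|+d_j)+C$. If $k$ is below an absolute constant, taking maxima and absorbing gives $\max_{i\le j}y_i\le2kM_j+C$. Hence $d_j\le C_1kM_j+C$.

*Step 3: growth from one scale to the next.* By (9),
$$V_{j+1}=V_j+\int_{r_{j+1}<|x|<r_j}\mathbb N(x)\frac{\mathbb KV_j}{|x|^2}\,dx+R_j,\qquad|R_j|\le C_1kd_j+C .$$
The integral has norm at most $C_1k|V_j|$. Since $\mathbb N$ is scalar, (11) bounds its component along $V_j$ by $\frac{8b}\pi k|V_j|\log2$. Therefore
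$$M_{j+1}\le\Big(1+\frac{8b}\pi k\log2+C_1k^2\Big)M_j+C .$$
As $k\le(K-1)/2$, we obtain $M_j+d_j+y_j\le C2^{\gamma j}$, which proves the upper bound for small $k$. For the remaining $k$, enlarge $C_0$ so that $\gamma\ge1$. The bound then follows from the energy estimate. □

## 6 Conclusions

Under (H1) and (H2), the strain in a shrinking cavity can be made to grow like a power of $1/r$, with finite stiffnesses and bounded perimeter. For $b\ge1/2$, laminates follow exactly the law known from conductivity. For $b\ge9/10$, sector designs exceed that law at every contrast. For materials with a common Poisson ratio $\nu\ge1/4$ and weak contrast, the change in ranking between round cavities and laminates occurs at $\nu=1-2/\pi$. The gain in the exponent is modest: for $K=2$ and $b$ near $1$, we have $s_*\approx0.475$ against $1/K=0.5$.

The three solids of Adam et al. (2018) satisfy (H1) and (H2), with SiO$_2$ as $-$ and SiN as $+$. They give $K\approx1.80$ and $b\approx0.59$, so Theorem 1 determines the laminate order, about $r^{-0.44}$. Here $s_0\approx0.44$, $1/K\approx0.56$ and $s_*\approx0.62$. Our bounds therefore do not decide whether a round cavity can beat laminates with these three solids alone.

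The fourth material in that paper is air, whose moduli are not reported. Suppose it is modelled as a nearly fluid material, softer than the solids in both moduli, with $\kappa_{\rm air}\ge9\mu_{\rm air}>0$. Then $b\ge9/10$, because $\kappa_{\rm SiN}<9\mu_{\rm SiN}$, and Corollary 1 applies.

The exact exponent for a round cavity at fixed contrast remains open, as does the best $q$ in the uniform $W^{1,q}$ bound.

## Appendix

**Lemma 7** *If $b\ge9/10$, then $s_*<1/K$ for every $K>1$.*

*Proof* We must show that $G(1/K)>1$. Put $s=1/K$, $y=1-s^2$ and $x=h/s-1$. The power series of the sine shows that $x$ is a convex function of $s^2\in[0,1]$. Its tangent at $s^2=1$ gives
$$x\ge\tfrac12(1-\pi/4)\,y\ge0.107\,y .$$
From (6),
$$G(1/K)=\Big(1-(1-b)y+x\big(1-y+\tfrac{by}2\big)\Big)\Big(1+x\big(1-\tfrac{by}2\big)\Big).$$
Drop the nonnegative term in $x^2$, and use $y(1-by/2)\le y(1-0.45y)\le0.55$. This gives
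$$G(1/K)-1\ge-0.1\,y+x\,(2-y-0.055)\ge y\,(-0.1+0.107\cdot0.945)>0 .\qquad\square$$

**Lemma 8** *For $A\in\mathbb R$ and $B>0$,*
$$\int_0^{2\pi}|A\cos\psi+B\cos2\psi|\,d\psi\le4\Big(B+\frac{A^2}{2B}\Big).$$

*Proof* The function $A\cos\psi+B\cos2\psi$ has mean zero and is a convex quadratic in $\cos\psi$. Its negative set in $[0,\pi]$ is therefore an interval, with endpoints $\psi_1<\psi_2$. The integral equals
$$4\Big(A(\sin\psi_1-\sin\psi_2)+\frac B2(\sin2\psi_1-\sin2\psi_2)\Big).$$
Let $\delta_i=\sin\psi_i-1/\sqrt2$. Since $|\cos\psi_i|\le\sqrt2-\sin\psi_i$, we have $\frac12|\sin2\psi_i|\le\frac12-\delta_i^2$. The expression in the large brackets is thus at most
$$B+\sum_{i=1}^2\big(|A||\delta_i|-B\delta_i^2\big)\le B+\frac{A^2}{2B}.\qquad\square$$
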